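# A Short Proof that SO(3) Convolutions Reduce to SO(2)

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation-equivariant graph neural networks pass messages by coupling node features to the spherical harmonics of an edge. Passaro and Zitnick showed that, in a frame aligned with the edge, these $SO(3)$ convolutions are exactly the $SO(2)$ convolutions. For features of degree at most $L$, this brings the cost from $O(L^6)$ down to $O(L^3)$. We give a short proof of the full statement, using only the equivariance of the kernel and the linear independence of the spherical harmonics. The proof needs no special Clebsch–Gordan identities, no decomposition of a tensor product, and no form of Schur's lemma.

## 1 Introduction

A model of a three-dimensional system should give rotated predictions when its input is rotated. Many networks guarantee this by building their messages from Clebsch–Gordan products (Thomas et al., 2018; Weiler et al., 2018; Geiger and Smidt, 2022). These products become expensive as the angular resolution grows.

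Passaro and Zitnick (2023) removed much of this cost. They proved that a convolution splits into blocks of size at most $2\times2$ once the edge is rotated onto the polar axis. They also proved that the parameters of the blocks are in linear bijection with the original weights. A network can therefore learn the blocks directly, without changing its class of convolutions.

In this paper, we derive both facts by evaluating the kernel at the pole. Its value there commutes with rotations about the axis, and one differentiation gives the blocks. If the blocks vanish, then the kernel vanishes on the whole sphere. Its weights must then vanish too, because the spherical harmonics are linearly independent. There are as many weights as block parameters, so the correspondence is a bijection.

The complete proof consists of Section 3, the two short arguments of Appendices A.1 and A.2, and the operation count of Appendix C.

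## 2 Related work

Let $(\theta,\phi)$ be colatitude and longitude about the pole $\mathbf e=(0,1,0)$. The real spherical harmonics of degree $l$ have the form

$$Y^{(l)}_0=P^{(l)}_0(\theta),\qquad Y^{(l)}_m=P^{(l)}_m(\theta)\sin m\phi,\qquad Y^{(l)}_{-m}=P^{(l)}_m(\theta)\cos m\phi\qquad(1\le m\le l). \tag{1}$$

Taken over all $l$ and $m$, these functions are orthogonal, and in particular **linearly independent**. We collect those of degree $l$ into a vector $\mathbf Y^{(l)}(\mathbf r)\in V_l=\mathbb R^{2l+1}$. Only the component $m=0$ is non-zero at the pole, and we scale each degree so that $Y^{(l)}_m(\mathbf e)=\delta_{m0}$. Any other scaling of the degrees can be absorbed into the weights below.

The Wigner matrices are the orthogonal matrices defined by

$$\mathbf Y^{(l)}(R\mathbf r)=\mathbf D^{(l)}(R)\,\mathbf Y^{(l)}(\mathbf r),\qquad R\in SO(3). \tag{2}$$

Let $R_\alpha$ be the rotation $\phi\mapsto\phi+\alpha$. The angle addition formulas applied to (1) give

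$$\big(\mathbf D^{(l)}(R_\alpha)\,\mathbf x\big)_m=x_m\cos m\alpha+x_{-m}\sin m\alpha\qquad(-l\le m\le l). \tag{3}$$

### 2.1 Proofs of the reduction

Aligning an axis with an edge is an old device in fast multipole methods (White and Head-Gordon, 1996), and Zitnick et al. (2022) used it for message passing. In scattering theory, the corresponding change of weights relates orbital amplitudes to helicity amplitudes (Jacob and Wick, 1959).

Passaro and Zitnick (2023) work with coefficients. They carry a selection rule and a sign symmetry from the complex basis to the real one, and obtain injectivity from permutation and orthogonality identities. Huang et al. (2026) also derive the aligned form from selection rules. NextHAM-V2 (2026, Appendix A.4) splits the paths by parity and reduces invertibility to injectivity by the same dimension count that we use. ATOMTRICK (2026) records the $O(2)$ version of the correspondence.

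The shortest earlier route that we know combines two descriptions of the space of steerable kernels. Weiler et al. (2018) show that the Clebsch–Gordan kernels form a basis of this space, using the decomposition $V_a\otimes V_b\cong\bigoplus_{f=|a-b|}^{a+b}V_f$. Lang and Weiler (2021) extend this to compact groups. A steerable kernel is also determined by its value at one point, where it commutes with the stabilizer (Cohen et al., 2019). Garbarz (2026) solves this last constraint with Schur's lemma. Comparing the two bases gives the reduction.

We take the steering identity and the idea of evaluating at one point from these works. The latter is the elementary half of Frobenius reciprocity. Our observation is that this half, together with linear independence, already suffices.

### 2.2 e3nn networks

We write $a,f,b$ for the input, filter and output degrees, usually denoted $l_i,l_f,l_o$. For each $f$ with $|a-b|\le f\le a+b$, an e3nn network has a Clebsch–Gordan product $\otimes_f:V_a\times V_f\to V_b$, with coordinates

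$$(\mathbf x\otimes_f\mathbf y)_p=\sum_{q,k}\mathbf C^{(b,p)}_{(a,q),(f,k)}\,x_q\,y_k. \tag{4}$$

We use only its defining properties. It is bilinear, it is not identically zero, and

$$\big(\mathbf D^{(a)}(R)\mathbf x\big)\otimes_f\big(\mathbf D^{(f)}(R)\mathbf y\big)=\mathbf D^{(b)}(R)\,(\mathbf x\otimes_f\mathbf y). \tag{5}$$

The statement of the reduction presupposes these products. For completeness, Appendix B constructs them.

Along an edge with unit direction $\mathbf r$, the $SO(3)$ convolution with real weights $h=(h_f)$ is the linear map

$$K_h(\mathbf r)\,\mathbf x=\sum_{f=|a-b|}^{a+b}h_f\;\mathbf x\otimes_f\mathbf Y^{(f)}(\mathbf r). \tag{6}$$

The message of degree $b$ is the sum of these outputs over input degrees and channels. The weights may depend on the length of the edge and on the atom types, but not on $\mathbf r$.

## 3 Efficient equivariant convolution

Fix $a,b\ge0$ and put $n=\min(a,b)$. Substituting (2) and (5) into (6) gives the *steering identity*

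$$K_h(R\mathbf r)\,\mathbf D^{(a)}(R)=\mathbf D^{(b)}(R)\,K_h(\mathbf r). \tag{7}$$

We use two special cases. If $R$ carries $\mathbf r$ to the pole, then

$$K_h(\mathbf r)=\mathbf D^{(b)}(R)^{-1}\,K_h(\mathbf e)\,\mathbf D^{(a)}(R). \tag{8}$$

If $\mathbf r=\mathbf e$ and $R=R_\alpha$, we find that $W=K_h(\mathbf e)$ satisfies

$$W\,\mathbf D^{(a)}(R_\alpha)=\mathbf D^{(b)}(R_\alpha)\,W\qquad\text{for all }\alpha. \tag{9}$$

This equation alone forces $W$ to be sparse, as we check in Appendix A.1.

**Proposition 3.1.** *Let $W:V_a\to V_b$ be a linear map satisfying (9). Then $W_{p,q}=0$ unless $q=\pm p$. For $1\le m\le n$, we have $W_{-m,-m}=W_{m,m}$ and $W_{m,-m}=-W_{-m,m}$.*

Such a map is therefore determined by the $2n+1$ numbers $\tilde h_m=W_{m,|m|}$, $|m|\le n$. It is the *$SO(2)$ convolution* $S(\tilde h):\mathbf x\mapsto\mathbf w$ given by

$$w_0=\tilde h_0x_0,\qquad
\begin{pmatrix}w_m\\ w_{-m}\end{pmatrix}=
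\begin{pmatrix}\tilde h_m&-\tilde h_{-m}\\ \tilde h_{-m}&\tilde h_m\end{pmatrix}
\begin{pmatrix}x_m\\ x_{-m}\end{pmatrix}\quad(1\le m\le n), \tag{10}$$

with $w_m=0$ for $|m|>n$.

For $W=K_h(\mathbf e)$ we can read these numbers off (4) and (6), since $Y^{(f)}_k(\mathbf e)=\delta_{k0}$:

$$\tilde h_m=\sum_{f=|a-b|}^{a+b}h_f\,\mathbf C^{(b,m)}_{(a,|m|),(f,0)}. \tag{11}$$

**Theorem 3.2** (Passaro and Zitnick, 2023). *For any degrees $a,b\ge0$, define $\tilde h$ by (11).*

1. *For every unit vector $\mathbf r$ and every rotation $R$ with $R\mathbf r=\mathbf e$,*
$$K_h(\mathbf r)=\mathbf D^{(b)}(R)^{-1}\,S(\tilde h)\,\mathbf D^{(a)}(R). \tag{12}$$
2. *The map $h\mapsto\tilde h$ is a linear bijection onto $\mathbb R^{2n+1}$.*
3. *Given the weights $\tilde h$, the message between all degrees up to $L$, with $C$ fully mixed channels, takes $O(C^2L^3)$ operations per edge.*

Part 1 is (8) combined with Proposition 3.1. Part 2 is proved in Appendix A.2, and part 3 in Appendix C. The bijection is the same for all edges, so it applies pointwise when the weights are functions of distance and atom type.

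When $h_f=1$ and the other weights vanish, $W_{p,q}=\mathbf C^{(b,p)}_{(a,q),(f,0)}$. Proposition 3.1 then becomes the sparsity statement that has the same number in Passaro and Zitnick (2023). Two conventions need care in the comparison. Their antisymmetry relation is to be read with $m\ne0$. Our sign for $\tilde h_m$ at $m<0$ is the one required by their block formula (14), and is opposite to that in their definition (12).

## 4 SO(2) formulation

Equation (3) splits $V_l$ into a fixed line and the coordinate planes $(x_m,x_{-m})$, $1\le m\le l$. The $m$-th plane turns with frequency $m$. It is irreducible under $SO(2)$, because a quarter turn preserves no line. This is the projection onto circular harmonics in Theorem B.2 of Passaro and Zitnick (2023).

On the $m$-th plane, (10) multiplies the Fourier coefficient $x_m+ix_{-m}$ by $\tilde h_m+i\tilde h_{-m}$. Thus $S(\tilde h)$ is a convolution on the circle, written in the Fourier domain.

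The completeness of the Clebsch–Gordan kernels is an input to the route of Section 2.1. Here it is a consequence of the theorem, as we show in Appendix A.3.

**Corollary 4.1.** *Every matrix-valued function on the sphere that satisfies the steering identity equals $K_h$ for exactly one $h$. Every equivariant bilinear map $V_a\times V_g\to V_b$ is a multiple of $\otimes_g$ if $|a-b|\le g\le a+b$, and is zero otherwise.*

## 5 Discussion

The table lists what each proof uses beyond the definitions and the alignment (8).

| Proof | Block form | Bijection |
|---|---|---|
| Passaro and Zitnick (2023) | Complex selection rule, sign symmetry, change to the real basis, two parity cases | Permutation and orthogonality identities for the complex coefficients |
| Weiler et al. (2018) with Garbarz (2026) | Schur's lemma for the stabilizer | Decomposition of $V_a\otimes V_b$, and classification of the equivariant maps $S^2\to V_f$ |
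| This paper | The single equation $pW_{p,q}=qW_{-p,-q}$ | Linear independence of the harmonics, and a dimension count |

Our proof stays over the reals and treats both parities together. It never uses the irreducibility of the Wigner representations, or the fact that the products $\otimes_f$ exhaust the equivariant bilinear maps. It also holds for every normalization and sign convention of those products.

The theorem and the algorithm belong to Passaro and Zitnick, and each tool we use is classical. Our contribution is the shorter derivation. We know the arguments of NextHAM-V2 and ATOMTRICK only in part, and have left them out of the table.

## Appendix: Table of contents

- A. Proofs
- B. Mathematical foundations of the tensor product
- C. Computational comparison with the dense tensor product

## A Proofs

### A.1 Proof of Proposition 3.1

By (3), the derivative of $\mathbf D^{(l)}(R_\alpha)$ at $\alpha=0$ is the map $J$ with $(J\mathbf x)_m=m\,x_{-m}$. Differentiating (9) gives $JW=WJ$. The $(-p,q)$ entry of this equation says that

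$$p\,W_{p,q}=q\,W_{-p,-q}\qquad(|p|\le b,\ |q|\le a). \tag{13}$$

Applying (13) at $(p,q)$ and then at $(-p,-q)$, we get

$$p^2\,W_{p,q}=pq\,W_{-p,-q}=q^2\,W_{p,q}.$$

Hence $W_{p,q}=0$ unless $q=\pm p$. The other two claims are (13) at $(m,m)$ and at $(m,-m)$. ∎

### A.2 Proof that $h\mapsto\tilde h$ is a linear bijection

The map is linear, and $h$ has $a+b-|a-b|+1=2n+1$ coordinates, as does $\tilde h$. It therefore suffices to prove injectivity.

Suppose that $\tilde h=0$. Every unit vector can be rotated to the pole, so (12) gives $K_h(\mathbf r)=0$ for all $\mathbf r$. The $(p,q)$ entry of this equation is

$$\sum_{f,k}h_f\,\mathbf C^{(b,p)}_{(a,q),(f,k)}\,Y^{(f)}_k(\mathbf r)=0\qquad\text{for all }\mathbf r\in S^2.$$

The spherical harmonics are linearly independent, so $h_f\,\mathbf C^{(b,p)}_{(a,q),(f,k)}=0$ for all $f,k,p,q$. Each product $\otimes_f$ has a non-zero coefficient. Hence every $h_f$ is zero. ∎

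### A.3 Proof of Corollary 4.1

Let $K$ satisfy (7), and hence also (8) and (9). Proposition 3.1 and part 2 of Theorem 3.2 give exactly one $h$ with $K(\mathbf e)=K_h(\mathbf e)$. By (8), $K=K_h$ everywhere.

Now let $B:V_a\times V_g\to V_b$ be bilinear and equivariant. The function $K(\mathbf r)=B(\,\cdot\,,\mathbf Y^{(g)}(\mathbf r))$ satisfies (7), so it equals some $K_h$. Comparing the coefficients of each $Y^{(g)}_k$ gives $B=h_g\,\otimes_g$ if $g$ occurs in (6), and $B=0$ otherwise. ∎

### A.4 Parity and the inverse map

The original proof yields two further facts along the way. Theorem 3.2 needs neither, but both follow from (7). Let $K_f$ be the kernel whose only non-zero weight is $h_f=1$, and let $W_f=K_f(\mathbf e)$.

*Parity.* Let $H$ be the reflection $\phi\mapsto-\phi$ followed by $\mathbf r\mapsto-\mathbf r$. This is a rotation, and $H\mathbf e=-\mathbf e$. By (1) and $\mathbf Y^{(l)}(-\mathbf r)=(-1)^l\,\mathbf Y^{(l)}(\mathbf r)$, we have

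$$\mathbf D^{(l)}(H)=(-1)^l\operatorname{diag}(\sigma_m),\qquad K_f(-\mathbf e)=(-1)^fW_f,$$

where $\sigma_m=-1$ for $m>0$ and $\sigma_m=1$ otherwise. Equation (7) with $R=H$ and $\mathbf r=\mathbf e$ shows that $(W_f)_{p,q}=0$ unless $\sigma_p\sigma_q=(-1)^{a+f+b}$. So only the entries with $q=p$ survive when $a+f+b$ is even, and only those with $q=-p\ne0$ when it is odd.

*Inverse.* By (8) and the orthogonality of the Wigner matrices, $\operatorname{tr}\big(K_f(\mathbf r)^{\top}K_g(\mathbf r)\big)$ is constant on the sphere. For $f\ne g$ its integral is zero, since harmonics of different degrees are orthogonal. The matrices $W_f$ are therefore mutually orthogonal, and they are non-zero by Appendix A.2. From $S(\tilde h)=\sum_fh_fW_f$ we obtain

$$h_f=\frac{\operatorname{tr}\big(W_f^{\top}S(\tilde h)\big)}{\operatorname{tr}\big(W_f^{\top}W_f\big)}.$$

## B Mathematical foundations of the tensor product

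Even the existence of the products in Section 2.2 does not require the decomposition theorem. We recall the classical construction from dot products and a determinant (see Weyl, 1939, for these invariants).

The spherical harmonics of degree $l$ are, by definition, a basis of the homogeneous harmonic polynomials of degree $l$, restricted to the sphere. Let $F_{\mathbf x}$ be the polynomial with coefficient vector $\mathbf x\in V_l$. By (2), $F_{\mathbf D^{(l)}(R)\mathbf x}=F_{\mathbf x}\circ R^{-1}$.

Suppose that $|a-b|\le f\le a+b$, and let $\varepsilon\in\{0,1\}$ be the parity of $a+f+b$. Put

$$T(u,v,w)=(u\cdot v)^{\frac{a+f-b-\varepsilon}{2}}\,(v\cdot w)^{\frac{f+b-a-\varepsilon}{2}}\,(w\cdot u)^{\frac{b+a-f-\varepsilon}{2}}\,\det(u,v,w)^{\varepsilon}.$$

The exponents are non-negative integers. Thus $T$ is a rotation-invariant polynomial, homogeneous of degrees $a,f,b$ in $u,v,w$. For $\mathbf z\in V_b$, set

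$$(\mathbf x\otimes_f\mathbf y)\cdot\mathbf z=T(\nabla_u,\nabla_v,\nabla_w)\,F_{\mathbf x}(u)\,F_{\mathbf y}(v)\,F_{\mathbf z}(w).$$

The right-hand side is a constant, trilinear in $\mathbf x,\mathbf y,\mathbf z$ and unchanged when all three are rotated. Hence $\otimes_f$ satisfies (5).

To see that this trilinear form is non-zero, it suffices to test its complex extension. Take $u_0=(1,i,0)$, $v_0=(0,1,i)$ and $w_0=(i,0,1)$. Each has zero dot product with itself, so $(u_0\cdot u)^a$, $(v_0\cdot v)^f$ and $(w_0\cdot w)^b$ are harmonic. On these three polynomials the form takes the value $a!\,f!\,b!\,T(u_0,v_0,w_0)$. This is non-zero, because the three mixed dot products equal $i$ and the determinant equals $1-i$.

Corollary 4.1, applied to these products, shows that any other choice differs from them only by non-zero scalars.

## C Computational comparison with the dense tensor product

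Evaluating (6) as a dense contraction for all $a,b\le L$ takes, for one channel, on the order of

$$\sum_{a,b\le L}\ \sum_{f=|a-b|}^{a+b}(2a+1)(2f+1)(2b+1)=\Big(\sum_{l\le L}(2l+1)^2\Big)^2=\Theta(L^6)$$

operations.

To evaluate (12), we factor the aligning rotation in the manner of Pinchon and Hoggan (2007). Fix a rotation $Q$ taking the $y$-axis to the $x$-axis. A rotation about the $y$-axis moves $\mathbf r$ into the $yz$-plane, and a rotation about the $x$-axis then moves it to $\mathbf e$. So we may take $R=QR_\beta Q^{-1}R_\alpha$. The matrices $\mathbf D^{(l)}(Q)$ are constants shared by all edges, and the other factors are given by (3). Applying $\mathbf D^{(l)}(R)$ or its inverse to a vector therefore takes $O((2l+1)^2)$ operations.

The message is computed in three steps.

1. Rotate every input once. This costs $O(CL^3)$.
2. For each of the $(L+1)^2$ pairs of degrees and each of the $C^2$ pairs of channels, apply (10) and add the result to the corresponding output. One application uses $4n+1\le4L+1$ multiplications, so this costs $O(C^2L^3)$.
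3. Rotate every summed output back once. This costs $O(CL^3)$.

The total is $O(C^2L^3)$, which proves part 3 of Theorem 3.2. ∎
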